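# Conditional Independence in Persegrams: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short self-contained proof of Jiroušek's theorem that, in a compositional model over finitely many finite-valued variables, two groups of variables not connected by an $L$-active trail are conditionally independent given $X_L$.

**Keywords:** Conditional independence, Compositional model, Persegram, Active trail.

## 1 Introduction

The structure of a multidimensional model forces some conditional independence relations, whatever its numerical parameters are. In Bayesian networks they are found by *d-separation* [11] or by *moralization* [7]. For *compositional models* [4], Jiroušek showed in [5, Theorem 2] that they can be found by excluding *$L$-active trails* from a table called a *persegram* (see also [6]). His proof is an induction on the length of the model. It imports four lemmas on the operator of composition, and one of its four steps joins two trails in four different ways.

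One could instead translate the model into a Bayesian network (cf. [8]) and use a proof known for that setting. The short proofs known to us rest on a separate graph-theoretic step. Lauritzen et al. [7] restrict the network to the ancestors of the variables concerned, and convert paths of the moral graph into active paths by rerouting them. Zhang [12] and Chernozhukov et al. [1] make the same restriction, enlarge the two groups of variables, and need the claim that the enlarged groups remain separated. The diagrammatic proofs in [3, 2] start from a disconnected diagram, so to apply them here one must first derive this disconnection from the absence of active trails.

The present paper proves the theorem in full without such a step. We follow trails from one of the two groups only, and this sorts the factors of the model into three classes. One class sums to one, and the other two give the required factorization. No ancestral set or auxiliary graph is formed, and no trails are joined or reversed. The only operations on a trail are cutting it short and appending one or two markers.

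Two ideas are borrowed. Our reached rows and open columns are counterparts of the bottom and top marks in Shachter's Bayes-ball algorithm [10]. He justifies the marks by appeal to the d-separation theorem, whereas here they prove the independence themselves. The summation from right to left is the familiar removal of barren nodes [9].

## 2 Probabilistic compositional models

Let $N$ be a finite set, and let each variable $X_v$, $v\in N$, take values in a finite nonempty set $\mathbf X_v$. For $K\subseteq N$ we write $X_K=\{X_v\}_{v\in K}$ and $\mathbf X_K=\times_{v\in K}\mathbf X_v$. A distribution on $\mathbf X_K$ is written $\pi(K)$, and $\pi^{\downarrow M}$ is its marginal for $M\subseteq K$. The symbol $\sum_K$ means summation over all values of $X_K$, so $\sum_\emptyset$ changes nothing. Equalities between functions are meant pointwise.

For disjoint $I,J,L\subseteq N$ with $I,J$ nonempty, the *conditional independence* $X_I\perp\!\!\!\perp X_J|X_L[\kappa]$ means that

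$$\kappa^{\downarrow I\cup J\cup L}\cdot\kappa^{\downarrow L}=\kappa^{\downarrow I\cup L}\cdot\kappa^{\downarrow J\cup L}.\tag{1}$$

**Definition 1** Let $\pi_1(K_1)$ and $\pi_2(K_2)$ be distributions and $S=K_1\cap K_2$. Their *composition* is defined exactly when $\pi_1^{\downarrow S}$ vanishes wherever $\pi_2^{\downarrow S}$ does. It is then the distribution

$$\pi_1\triangleright\pi_2=\frac{\pi_1\cdot\pi_2}{\pi_2^{\downarrow S}}$$

on $\mathbf X_{K_1\cup K_2}$, with value $0$ where the denominator is $0$.

From now on $\pi_1(K_1),\ldots,\pi_n(K_n)$ is a *generating sequence* for which

$$\kappa=(\ldots(\pi_1\triangleright\pi_2)\triangleright\ldots)\triangleright\pi_n$$

is defined, and $N=K_1\cup\ldots\cup K_n$. The distributions need not be positive.

## 3 Persegrams

The next two definitions come from [5].

**Definition 2** The *persegram* of the sequence has a row for each $v\in N$, a column for each $c=1,\ldots,n$, and a *marker* $X_v\pi_c$ whenever $v\in K_c$. The leftmost marker of each row is a *box-marker*, and the others are *bullets*.

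Thus the box-markers of column $c$ lie in the rows

$$B_c=K_c\setminus(K_1\cup\ldots\cup K_{c-1}).$$

These sets are disjoint and cover $N$. Some of them may be empty.

**Definition 3** For $L\subseteq N$, a sequence of markers $m_0,\ldots,m_t$ is an *$L$-active trail* if:

1. any two consecutive markers are distinct and share a row (a *horizontal connection*) or a column (a *vertical connection*);
2. at least one end of every vertical connection is a box-marker;
3. no horizontal connection lies in a row from $L$;
4. the two kinds of connections alternate, except that a vertical connection may follow another one at a box-marker in a row from $L$.

A trail may return to a marker it has already passed, and we admit $t=0$. For $i,j\notin L$ we write $X_i\rightsquigarrow_L X_j$ if an $L$-active trail leads from the box-marker of $X_i$ to that of $X_j$.

Our proof uses the following two notions.

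**Definition 4** Fix disjoint $I,L\subseteq N$. A *trail from $I$* is an $L$-active trail starting at the box-marker of some $X_i$, $i\in I$.

- A marker is *reached* if a trail from $I$ ends in it.
- A column is *open* if a trail from $I$ ends in one of its box-markers and condition 4 allows a vertical connection next. This means that the trail has no connection, or its last connection is horizontal, or it ends in a row from $L$. We say that such a trail *opens* the column.

| | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ | $\pi_5$ | $\pi_6$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| $X_1$ | ■ | | ● | | | |
| $X_2$ | | ■ | ● | | ● | |
| $X_3$ | | | ■ | ○ | | |
| $X_4$ | | | | □ | ○ | |
| $X_5$ | | | | | ■ | ● |
| $X_6$ | | | | | | ■ |

Figure 1: A persegram. Squares are box-markers. Filled markers are reached for $I=\{1\}$, $L=\{3\}$.

**Example 1** In Figure 1 take $I=\{1\}$ and $L=\{3\}$. The sequence

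$$X_1\pi_1,\ X_1\pi_3,\ X_3\pi_3,\ X_2\pi_3,\ X_2\pi_5,\ X_5\pi_5,\ X_5\pi_6,\ X_6\pi_6$$

is a trail from $I$. Its first marker opens column 1, and its first three markers open column 3. Its first four markers followed by $X_2\pi_2$ open column 2. Column 4 has no reached marker. Columns 5 and 6 have reached markers but are not open.

We can now state Theorem 2 of [5].

**Theorem 1** *Let $\pi_1(K_1),\ldots,\pi_n(K_n)$ be distributions of finite-valued variables such that $\kappa=\pi_1\triangleright\ldots\triangleright\pi_n$ is defined. Let $I,J,L\subseteq K_1\cup\ldots\cup K_n$ be disjoint, with $I$ and $J$ nonempty. If $X_i\rightsquigarrow_L X_j$ holds for no $i\in I$ and $j\in J$, then*

$$X_I\perp\!\!\!\perp X_J|X_L[\kappa].$$

The proof is given in the appendix. The following example shows how it works.

**Example 2** Continue Example 1 with $J=\{4\}$. Written with conditional distributions, the model is

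$$\kappa=\underbrace{\pi_1(x_1)\,\pi_2(x_2)\,\pi_3(x_3|x_1,x_2)}_{f}\cdot\underbrace{\pi_4(x_4|x_3)}_{g}\cdot\underbrace{\pi_5(x_5|x_2,x_4)\,\pi_6(x_6|x_5)}_{h}.$$

The factor $f$ comes from the open columns and $g$ from the column with no reached marker. They share only the conditioning variable $X_3$. The factor $h$ links them through $X_2$ and $X_4$, but it disappears on summing over $x_6$ and then over $x_5$. Hence $X_1\perp\!\!\!\perp X_4|X_3[\kappa]$.

## 4 Conclusions

We have derived the active trail criterion of [5] directly from the definitions, under its original assumptions. The combinatorial part of the proof consists of four local observations (Lemma 2). The probabilistic part uses only the fact that the model is a product of conditional distributions (Lemma 1). The converse of the criterion, mentioned in a remark in [5], is not part of the theorem and is not treated here.

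## Appendix: Proof of Theorem 1

**Lemma 1** *There are functions $p_c$ on $\mathbf X_{K_c}$ such that $\kappa=p_1\cdots p_n$ and $\sum_{B_c}p_c=1$ for every $c$.*

**Proof** Put $p_c=\pi_c/\pi_c^{\downarrow K_c\setminus B_c}$ where the denominator is positive, and $p_c=1/|\mathbf X_{B_c}|$ elsewhere. Then $\sum_{B_c}p_c=1$ and $p_1=\pi_1$. Writing $\kappa_c=\pi_1\triangleright\ldots\triangleright\pi_c$, it remains to check that $\kappa_c=\kappa_{c-1}p_c$ for $c\ge2$. Where the denominator is positive, this is Definition 1. Elsewhere $\kappa_c=0$, and also $\kappa_{c-1}=0$ because the composition is defined. □

**Lemma 2** *For any disjoint $I,L\subseteq N$:*

*(a) if a row outside $L$ has a reached marker, all its markers are reached;*

*(b) if a column has a reached marker, all its box-markers are reached;*

*(c) all markers of an open column are reached;*

*(d) if $X_v\pi_c$ is a reached box-marker, and $v$ belongs to $I$, to $L$, or to $K_d$ for an open column $d$, then column $c$ is open.*

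**Proof** (a) Take a trail from $I$ that meets the row, and cut it at its first marker there. Its last connection, if any, is now vertical. So we may append any other marker of the row.

(b) Likewise, cut a trail from $I$ at its first marker in the column. Its last connection, if any, is now horizontal. So we may append any other box-marker of the column.

(c) To a trail that opens the column we may append any other marker of the column.

(d) If $v\in I$, the one-marker trail $X_v\pi_c$ opens $c$. If $v\in L$, any trail from $I$ ending in $X_v\pi_c$ opens $c$. Finally, let $v\in K_d\setminus L$ with $d$ open and $d\ne c$, so that $X_v\pi_d$ is a bullet. To a trail that opens $d$ append $X_v\pi_d$ and then $X_v\pi_c$. The last connection is horizontal, so the new trail opens $c$. □

**Proof of Theorem 1.** Let $R$ be the set of rows outside $L$ whose markers are reached, and let $W=N\setminus(R\cup L)$. By (a), no row from $W$ has a reached marker. We have $I\subseteq R$, and the assumption of the theorem gives $J\subseteq W$.

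Call a column *blank* if it has no reached marker, and *idle* if it is neither open nor blank. By Lemma 1,

$$\kappa=f\cdot g\cdot h,$$

where $f$, $g$ and $h$ are the products of the $p_c$ over the open, blank and idle columns, respectively. Let $D$ be the union of the sets $B_c$ over the idle columns.

**Step A: the arguments of $f$ and $g$.** By (b), the box-markers of idle columns are reached. By (d), the set $D$ therefore meets neither $I$, nor $L$, nor any $K_d$ with $d$ open. In particular $D\subseteq R$, and $U=R\setminus D$ contains $I$. Together with (c), this shows that $f$ depends only on $X_{U\cup L}$. A blank column has no marker in a row from $R$, so $g$ depends only on $X_{W\cup L}$.

**Step B: removing $h$.** The variables $X_{B_c}$ occur in no column to the left of $c$. Hence, if we sum $h$ over $X_{B_c}$ for the idle columns $c$ from right to left, each summation replaces the last remaining factor by $1$. So $\sum_D h=1$. Since $f$ and $g$ do not depend on $X_D$,

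$$\kappa^{\downarrow U\cup W\cup L}=f\cdot g.$$

**Step C: independence.** The sets $U\supseteq I$, $W\supseteq J$ and $L$ are disjoint. Therefore $\kappa^{\downarrow I\cup J\cup L}=F\cdot G$, where $F=\sum_{U\setminus I}f$ depends only on $X_{I\cup L}$ and $G=\sum_{W\setminus J}g$ only on $X_{J\cup L}$. Both sides of (1) are then equal to

$$F\cdot G\cdot\Big(\sum\nolimits_I F\Big)\cdot\Big(\sum\nolimits_J G\Big).\qquad\square$$
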